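# Approximately remotest set selection limits acceleration for the split feasibility problem with multiple output sets

Claude

*Autonomous unpublished manuscript*

*Abstract:* - We consider consistent split feasibility problems with $N$ constraints in an infinite-dimensional Hilbert space. At each trial point, a method sees one constraint whose residual is at least $w$ times the largest residual. For $w=1$ and fixed $N$, acceleration is known to reduce the largest residual to $O(1/n)$ in $n$ steps. We prove that this fails for every $w<1$ once $N$ is large enough. For each large fixed $N$, in the worst case over problems and selection rules, the best residual attainable in $n$ rounds of queries is $n^{-1/2-\Theta(1/N)}$, with constants depending on $w$. The lower bound uses $N$ polyhedra. It holds for all deterministic and randomized methods, whether they submit one point or many in a round. The upper bound is attained by a strongly convergent algorithm that submits polynomially many points in a round and uses at most $N$ of the returned gradients.

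*Key-Words:* - split feasibility problem with multiple output sets, remotest set control, weak greedy selection, inertial acceleration, oracle complexity, strong convergence.

## 1 Introduction

Let $H,H_1,\dots,H_N$ be real Hilbert spaces, let $A_j:H\to H_j$ be bounded linear operators, and let $Q_j\subset H_j$ be nonempty, closed and convex. The split feasibility problem with multiple output sets [1] asks for a point

$$x^*\in S=\bigcap_{j=1}^N A_j^{-1}(Q_j). \tag{1}$$

Constraints in $H$ itself correspond to $A_j=I$. Thus (1) contains the convex feasibility problem and the split feasibility problem of Censor and Elfving [2]. We normalize $\|A_j\|\le1$ and write

$$r_j(x)=\operatorname{dist}(A_jx,Q_j),\qquad \Phi(x)=\max_j r_j(x). \tag{2}$$

Many algorithms for (1) combine the step of Byrne's CQ method [3] with the maximal residual rule, which goes back to Agmon [4]. The basic iteration is

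$$x_{n+1}=x_n-A_{j_n}^*(I-P_{Q_{j_n}})A_{j_n}x_n. \tag{3}$$

The maximum need not be found exactly. If $r_{j_n}(x_n)\ge w\Phi(x_n)$ for some $w\in(0,1]$ and $\operatorname{dist}(x_0,S)\le R$, then Fejér monotonicity gives $\min_{k<n}\Phi(x_k)\le R/(w\sqrt n)$. Such weak selection rules are standard in greedy approximation [5] and in the theory of remote projections [6].

Zhang and Guan [7] added inertia, a self-adaptive step size and a viscosity term to (3). They rank the constraints by the residuals of ball relaxations, which approximate the true residuals. They proved strong convergence and observed numerically that inertia saves iterations. This raises the question of how much can be gained by inertia, or by any other device, when the method sees only an approximately remotest constraint.

For exact selection the gain is that of Nesterov's method [8]. Building on Zhang and Sra [9], Lin and Zhang [10] accelerated a bundle-level method for piecewise smooth convex functions. Their argument gives $\Phi=O(NR/n)$ for (1). Acceleration is known to be sensitive to errors in gradients [11]. In our question, however, every returned gradient is exact, and only the choice of the constraint is approximate. Classical lower bounds of order $n^{-1/2}$ [12] use about $n$ constraints, and in the finite-maximum bounds of Carmon et al. [13] the number of functions does not affect the exponents of the accuracy. To our knowledge, no published result decides whether weak selection changes the exponent for fixed $N$.

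In this paper, we show that it does, and we determine the order of the gain that remains. Let $E_N^w(n)$ be the best worst-case residual after $n$ rounds of queries when $R=1$ and $H$ is infinite-dimensional (Definition 2.2). For $0<w<1$ and $N\ge48/(1-w)$ we prove

$$c\,n^{-\frac12-\frac{C_w}{N}}\ \le\ E_N^w(n)\ \le\ C\,n^{-\frac12-\frac1{N+1}}, \tag{4}$$

where $c,C>0$ depend on $N$ and $w$, and $C_w$ depends only on $w$. Hence, for any fixed relative error in the selection, a bounded number of sets forces every method to have an exponent as close as we please to that of (3).

The worst case in (4) is taken over selection rules as well as problems, so (4) is not a statement about the particular ranking used in [7]. The lower bound covers ordinary methods with one query per round. The upper bound uses many queries per round, and we do not prove a matching upper bound for one query per round. The constant $C_w$ is large and has not been optimized.

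Section 2 contains the definitions and four lemmas. Section 3 presents the algorithm that gives the upper bound, and two situations in which the rate $1/n$ is retained. Section 4 constructs the examples that give the lower bound.

## 2 Preliminaries

Throughout, $f_j=\frac12r_j^2$, and $\Delta$ is the probability simplex in $\mathbb R^N$.

**Definition 2.1** Let $0<w\le1$. A *$w$-selection* is a map $j:H\to\{1,\dots,N\}$ such that $r_{j(x)}(x)\ge w\Phi(x)$ for all $x$. A *query* at $x$ returns $j=j(x)$, the number $r_j(x)$ and the vector $A_j^*(I-P_{Q_j})A_jx$.

**Definition 2.2** A *method* is given $x_0,R,N,w$. In each *round* it submits finitely many queries, chosen using the answers from earlier rounds. After $n$ rounds it returns a point. Its memory and computations are unrestricted. A randomized method also uses a random seed, and its rules are assumed measurable. For infinite-dimensional $H$, let $E_N^w(n)$ be the infimum of the numbers $e$ for which some method returns, with probability greater than $1/2$, a point with $\Phi\le e$. This is required for every problem with $\|A_j\|\le1$ and $\operatorname{dist}(x_0,S)\le1$, and every Borel $w$-selection.

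**Lemma 2.1** [14] If $\|A_j\|\le1$, then $r_j$ is convex and 1-Lipschitz, $f_j$ is convex, and $\nabla f_j=A_j^*(I-P_{Q_j})A_j$ is 1-Lipschitz. In particular, the tangent $\ell(x)=f_j(y)+\langle\nabla f_j(y),x-y\rangle$ satisfies

$$\ell(x)\le f_j(x)\le\ell(x)+\tfrac12\|x-y\|^2. \tag{5}$$

**Lemma 2.2** Label the vertices of a triangulation of $\Delta$ arbitrarily with $1,\dots,N$. Then some cell contains a point $\sigma$ such that every $j$ with $\sigma_j>0$ labels a vertex of that cell.

**Proof** Send each vertex with label $j$ to the $j$th unit vector, and extend affinely on the cells. A Brouwer fixed point of this map has the required property. □

The next lemma uses a cap argument familiar from the approximation of convex bodies by polytopes.

**Lemma 2.3** Let $0<\alpha\le1$. Suppose that each term after the first of a sequence in $[0,1]^N$ has distance at least $\alpha$ from the convex hull of its predecessors. Then the sequence has at most $C_N\alpha^{-(N+1)/2}$ terms.

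**Proof** Consider the closed 1-neighborhood of the convex hull. Each new term adds to it a cap of height $\alpha$ of the unit ball centered at that term. The cap contains a cone of height $\alpha$ and base radius $\sqrt\alpha$, so its volume is at least $c_N\alpha^{(N+1)/2}$. All the neighborhoods lie in $[-1,2]^N$. □

The last lemma is a form of the Gilbert–Varshamov bound.

**Lemma 2.4** Let $0<\delta\le1/16$, $N\ge3/\delta$ and $K=\lceil\exp(\delta^2N/25)\rceil$. There are sets $D_1,\dots,D_{N-1}\subset\{0,\dots,K-1\}$ with the following property.

(D) For every $d\in\{0,\dots,K-1\}$ and every $\nu\in\mathbb R_+^K$ with $\nu_d=0$, some $i$ satisfies $d\in D_i$ and $\sum_{k\in D_i}\nu_k\le\delta\sum_k\nu_k$.

**Proof** Put $q=\lceil2/\delta\rceil$ and $b=\lfloor(N-1)/q\rfloor$. Then $b\ge1$ and $b\ge N/(2q)$, so $\delta b/6\ge\delta^2N/25$. Consider words of length $b$ in $q$ letters. By Chernoff's inequality, a given word agrees in more than $\delta b$ positions with at most a fraction $e^{-\delta b/6}$ of all words. A greedy choice therefore gives $K$ words, any two of which agree in at most $\delta b$ positions.

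For each position and letter, take the set of those $k$ whose word has that letter in that position. This gives $bq\le N-1$ sets, and we add empty sets as needed. Exactly $b$ of the sets contain $d$, and each $k\ne d$ lies in at most $\delta b$ of these. Averaging over them proves (D). □

## 3 Algorithm and its convergence

In this section we make the following assumptions.

(A1) $S\ne\emptyset$, and a number $R>0$ with $\operatorname{dist}(x_0,S)\le R$ is known.

(A2) $\|A_j\|\le1$ for all $j$.

(A3) Queries are answered by a $w$-selection, where $w\in(0,1]$ is known.

An accelerated step controls only the residual that is shown, and the other residuals may grow. We therefore store a list of points, together with upper bounds for all their residuals. Lemma 2.2 locates a weighted sum of the $f_j$ for which all the necessary gradients are shown near one point.

**Algorithm 3.1** Set $z=x_0$. For $s=1,2,\dots$, stage $s$ computes $x_s$ from $x_{s-1}$ with the parameters

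$$\varepsilon=2^{-s}R,\quad \theta=(\varepsilon/R)^{4/(N+3)},\quad \tau=w\varepsilon,\quad \rho=\tau\sqrt\theta/8,\quad B=4\varepsilon^2/w^2. \tag{6}$$

Start a list of pairs $(\xi_k,v_k)\in H\times\mathbb R^N$ with the single pair $(x_{s-1},(2\varepsilon^2,\dots,2\varepsilon^2))$. Repeat the following round.

1. For $\sigma\in\Delta$ put $m(\sigma)=\min_k\langle\sigma,v_k\rangle$. Let $\xi(\sigma)$ be the convex combination of the $\xi_k$ with weights proportional to $(m(\sigma)+\rho^2-\langle\sigma,v_k\rangle)_+$. Put $y(\sigma)=(1-\theta)\xi(\sigma)+\theta z$.

2. Triangulate $\Delta$ so that the image under $y(\cdot)$ of each cell has diameter at most $\rho$. Query the images of all the vertices, and label each vertex by the returned index.

3. Take a cell and a point $\sigma$ as in Lemma 2.2, and put $J=\{j:\sigma_j>0\}$. For $j\in J$ let $y_j$ be the image of a vertex of this cell with label $j$. If $r_j(y_j)\le\tau$ for some $j\in J$, set $x_s=y_j$ and end the stage.

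4. Let $\ell_j$ be the tangent of $f_j$ at $y_j$. Let $z^+$ be the projection of $x_0$ onto
$$\Big\{x:\ \sum_{j\in J}\sigma_j\ell_j(x)\le0,\quad\langle x_0-z,x-z\rangle\le0\Big\}. \tag{7}$$

5. If $\theta\|z^+-z\|\le\rho$, append to the list the pair $(\xi^+,v^+)$, where
$$\xi^+=(1-\theta)\xi(\sigma)+\theta z^+,\qquad v_j^+=\begin{cases}\min\{B,\ \ell_j(\xi^+)+2\rho^2\},&j\in J,\\ B,&j\notin J.\end{cases}$$
In either case, replace $z$ by $z^+$.

Step 4 is Haugazeau's projection, see [14]. The point $\sigma$ in Step 3 can be found by solving one linear feasibility problem for each cell.

**Theorem 3.1** Under (A1)–(A3), every stage of Algorithm 3.1 ends, and $\{x_s\}$ converges strongly to $P_Sx_0$. The last point $x_s$ available after $n$ rounds satisfies

$$\Phi(x_s)\le C(N,w)\,R\,n^{-\frac12-\frac1{N+1}}. \tag{8}$$

For fixed $N$ and $w$, the number of queries in a round can be taken polynomial in $R/\varepsilon$.

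**Proof** By (5) and induction, the set (7) always contains $S$. Hence

$$\|z-x_0\|^2+\|z^+-z\|^2\le\|z^+-x_0\|^2\le\operatorname{dist}(x_0,S)^2. \tag{9}$$

We have $\Phi(x_0)\le R$, and the stopping test gives $\Phi(x_s)\le\tau/w=\varepsilon$. Thus each stage starts with $\Phi(x_{s-1})\le2\varepsilon$. We show along the way that every pair in the list satisfies

$$f_j(\xi_k)\le(v_k)_j\le B,\qquad j=1,\dots,N. \tag{10}$$

This holds for the first pair. A round that does not end the stage falls into one of two cases.

Case A: $\theta\|z^+-z\|>\rho$. Then $\|z^+-z\|^2>\tau^2/(64\theta)$. By (9), a stage has at most $64\theta R^2/\tau^2$ such rounds.

Case B: $\theta\|z^+-z\|\le\rho$. Then $\|\xi^+-y_j\|\le2\rho$ for $j\in J$. Put $a_j=\ell_j(\xi^+)+2\rho^2$. Since $r_j(\xi^+)\ge\tau-2\rho\ge3\tau/4$, inequality (5) gives

$$a_j\ge f_j(\xi^+)\ge9\tau^2/32,\qquad j\in J. \tag{11}$$

By convexity, (10) and the choice of weights in Step 1, we have $\sum_j\sigma_jf_j(\xi(\sigma))\le m(\sigma)+\rho^2$. Since $z^+$ lies in the set (7), it follows that

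$$\sum_{j\in J}\sigma_ja_j\le(1-\theta)m(\sigma)+3\rho^2,\qquad 3\rho^2=3\theta\tau^2/64. \tag{12}$$

Together, (11) and (12) give $m(\sigma)\ge15\tau^2/64$. Substituting this into (12), we obtain

$$\langle\sigma,v^+\rangle\le\sum_{j\in J}\sigma_ja_j\le m(\sigma)-\tfrac3{16}\theta\tau^2. \tag{13}$$

Since $m(\sigma)\le2\varepsilon^2$, some $j\in J$ has $a_j\le2\varepsilon^2$, and so $r_j(y_j)\le2\varepsilon+2\rho$. The index $j$ was selected at $y_j$. Therefore

$$\Phi(\xi^+)\le(2\varepsilon+2\rho)/w+2\rho\le5\varepsilon/(2w).$$

Thus $\frac12\Phi(\xi^+)^2\le B$, and with (11) this proves (10) for the new pair.

As $\|\sigma\|\le1$, (13) shows that $v^+/B$ has distance at least $3\theta w^4/64$ from the convex hull of the earlier vectors $v_k/B$. By Lemma 2.3, a stage has at most $C(N,w)\theta^{-(N+1)/2}$ rounds of this kind.

By (6), both counts are at most $C(N,w)2^{sp}$, where $p=2(N+1)/(N+3)\ge1$. If exactly $s$ stages are complete after $n$ rounds, summation gives $n\le C(N,w)2^{(s+1)p}$. Since $\Phi(x_s)\le2^{-s}R$ and $1/p=\frac12+\frac1{N+1}$, we obtain (8).

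Each $x_s$ is a convex combination of values taken by $z$. So (9) gives $\|x_s-x_0\|\le\|P_Sx_0-x_0\|$. The function $\Phi$ is weakly lower semicontinuous, so every weak cluster point of $\{x_s\}$ lies in $S$ and must equal $P_Sx_0$. The same norm bound turns weak convergence into strong convergence.

Finally, suppose the list has $l$ entries. The unnormalized weights in Step 1 are $2B$-Lipschitz for the $\ell_1$ norm on $\Delta$, and their sum is at least $\rho^2$. All the $\xi_k$ lie within distance $R$ of $x_0$. Hence $y(\cdot)$ is $4lBR/\rho^2$-Lipschitz, and a triangulation of polynomial size suffices. □

The next proposition shows that the loss proved in Section 4 requires both inexact selection and sets that are not affine. Part (1) is the argument of Lin and Zhang [10], specialized to problem (1).

**Proposition 3.1** Assume (A1)–(A3). With one query per round, one can obtain after $n$ rounds

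(1) $\Phi\le2(N+1)R/n$, if $w=1$;

(2) $\Phi\le C(N)R/(wn)$, if all the $Q_j$ are affine subspaces.

**Proof** (1) Start with $x=z=x_0$. In phase $k=0,1,\dots$ put $\theta_k=2/(k+2)$ and do the following $N+1$ times. Query $y=(1-\theta_k)x+\theta_kz$. Then let $z$ be the projection of $x_0$ onto the set where all tangents found so far are nonpositive.

Two queries $y,y'$ of the phase, made in this order with centers $z,z'$, return the same index. Apply (5) to the tangent at $y$. Since the selection at $y'$ is exact,

$$\Phi(y')^2\le(1-\theta_k)\Phi(x)^2+\theta_k^2\big(\|z'-x_0\|^2-\|z-x_0\|^2\big).$$

Replace $x$ by $y'$. Dividing by $\theta_k^2$ and telescoping gives $\Phi(x)\le2R/(k+1)$ after $k$ phases.

(2) Fix $\varepsilon\in(0,R]$, and stop when a returned residual is at most $w\varepsilon$. For each nonempty $J\subset\{1,\dots,N\}$, keep a run of Nesterov's method [8] for $\sum_{j\in J}f_j$. Let $x_J$ be its iterate, and let $y_J$ be the point where it next needs a gradient. Let $F$ be the affine hull of all these points, of dimension $d<2^{N+1}$.

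Within distance $w\varepsilon/2$ of each $x_J$, query $Nd+1$ points of $F$ in general position. Let $J^*$ be the set of indices returned at $d+1$ affinely independent points. The gradients are affine, so $\nabla f_j$ is known on all of $F$ for $j\in J^*$. By the pigeonhole principle, $J^*\ne\emptyset$, and some query near $x_{J^*}$ returns an index in $J^*$. Advance the run $J^*$ and repeat.

After $k$ advances of run $J$, we have $r_j(x_J)=O(\sqrt NR/k)$ for $j\in J$. Hence no run is chosen more than $O(\sqrt NR/(w\varepsilon))$ times before the procedure stops. □

## 4 Worst-case examples

In this section we fix $0<w<1$ and put

$$\delta=(1-w)/16,\qquad\beta=4\delta.$$

We also fix $K\ge2$ and sets $D_1,\dots,D_{N-1}$ with property (D).

As in classical lower bounds [12, 13], each round will reveal only one new coordinate. The difficulty is to arrange this for arbitrarily many coordinates with the same $N$ sets. We do so by a recursion that multiplies the number of coordinates by $K$ at a cost depending only on $\delta$.

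We define finite families $\mathcal F_i^L\subset\mathbb R_+^{K^L}$ for $1\le i<N$ and $L\ge0$, with coordinates numbered from $0$. Put $\mathcal F_i^0=\{0,1\}$. For $L\ge1$, split the coordinates into $K$ consecutive blocks of length $K^{L-1}$. A member of $\mathcal F_i^L$ is specified by a *digit* $e\in\{0,\dots,K-1\}$, a vector $\psi\in\mathcal F_i^{L-1}$ and a type. Its block $e$ equals $2\psi$, and its later blocks vanish. The type determines the earlier blocks.

- *Plain type.* Every block $k<e$ is constant with value $1$.
- *Bonus type.* A block $k<e$ is constant, with value $0$ if $k\in D_i$ and value $1+\beta$ otherwise. For this type we require $\psi=0$ when $e\in D_i$.

By induction, every family contains $0$. Note also that a bonus vector vanishes on every block whose number lies in $D_i$.

For $\mu\in\mathbb R^{K^L}$ put $g_i^L(\mu)=\max_{\varphi\in\mathcal F_i^L}\langle\varphi,\mu\rangle$. For $\mu\ge0$, write $\mu^k$ for its blocks and $|\mu|$ for the sum of its coordinates, and define

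$$G^0(\mu)=\mu,\qquad G^L(\mu)=\max_e\Big\{\sum_{k<e}|\mu^k|+2G^{L-1}(\mu^e)\Big\}.$$

Let $\varphi^{<s}$ denote $\varphi$ with the coordinates $t\ge s$ replaced by zero.

**Lemma 4.1** The following statements hold.

(1) If $\mu\ge0$, then $|\mu|\le G^L(\mu)\le g_i^L(\mu)\le(1+\beta)G^L(\mu)$.

(2) If $\varphi\in\mathcal F_i^L$ and $\varphi_s=0$, then $\varphi^{<s}\in\mathcal F_i^L$.

(3) Every $\varphi\in\mathcal F_i^L$, extended by zero at both ends, has total variation at most $4K2^L$.

**Proof** We use induction on $L$, the case $L=0$ being clear. Statement (1) follows directly from the recursions, with $e=K-1$ for its first inequality.

For (2), let $\varphi$ have digit $e$, and let $s$ lie in block $d$. If $d>e$, truncation changes nothing. If $d=e$, apply the induction hypothesis to $\psi$. If $d<e$, then $\varphi$ is of bonus type and $d\in D_i$. In this case $\varphi^{<s}$ is the bonus vector with digit $d$ and $\psi=0$.

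For (3), the largest variation $V_L$ satisfies $V_0=2$ and $V_L\le3K+2V_{L-1}$. Hence $V_L\le(3K+2)2^L$. □

The next lemma is the main step. For a suitable $i$, every vector that is nonzero at a given coordinate beyond the support of $\mu$ misses the maximum by a margin independent of $K$.

**Lemma 4.2** Put $\lambda_L=\frac14(\delta/2)^L$. Let $0\le s<K^L$, and let $\mu\ge0$ satisfy $\mu_t=0$ for $t\ge s$. Then there is an index $i$ such that

$$\langle\varphi,\mu\rangle\le(1-\lambda_L)\,g_i^L(\mu)\quad\text{for all }\varphi\in\mathcal F_i^L\text{ with }\varphi_s>0. \tag{14}$$

**Proof** For $L=0$ we have $\mu=0$. Let $L\ge1$, and let $s$ be position $s'$ of block $d$. Put

$$m=\sum_{k<d}|\mu^k|,\qquad X=2G^{L-1}(\mu^d).$$

A vector with $\varphi_s>0$ has digit $e\ge d$, and the blocks after $d$ contribute nothing to $\langle\varphi,\mu\rangle$. We distinguish two cases.

Case A: $X\le\delta m$. Apply (D) with $\nu_k=|\mu^k|$ for $k<d$ and $\nu_k=0$ otherwise, and take the resulting $i$. The bonus vector with digit $d$ and $\psi=0$ gives

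$$g_i^L(\mu)\ge(1+\beta)(1-\delta)m\ge(1+\tfrac52\delta)m.$$

Since $d\in D_i$, every $\varphi\in\mathcal F_i^L$ with $\varphi_s>0$ is plain. By Lemma 4.1(1),

$$\langle\varphi,\mu\rangle\le m+\max\{|\mu^d|,\,2g_i^{L-1}(\mu^d)\}\le m+(1+\beta)X\le(1+\tfrac32\delta)m.$$

Now (14) follows from $1+\frac32\delta\le(1-\frac\delta2)(1+\frac52\delta)$ and $\lambda_L\le\delta/2$.

Case B: $X>\delta m$. Take the index $i$ given by the induction hypothesis for $\mu^d$ and $s'$. Put $Y=2g_i^{L-1}(\mu^d)\ge X$ and

$$P=\begin{cases}m,&d\in D_i,\\[2pt] \max\Big\{m,\ (1+\beta)\sum_{k<d,\ k\notin D_i}|\mu^k|\Big\},&d\notin D_i.\end{cases}$$

The vectors with digit $d$ show that $g_i^L(\mu)\ge P+Y$.

Let $\varphi_s>0$. The blocks before $d$ contribute at most $P$, because $\varphi$ can be of bonus type only if $d\notin D_i$. If $e=d$, block $d$ contributes at most $(1-\lambda_{L-1})Y$ by the induction hypothesis. If $e>d$, it contributes at most

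$$(1+\beta)|\mu^d|\le\tfrac34Y\le(1-\lambda_{L-1})Y.$$

Finally, $P\le(1+\beta)m\le(1+\beta)Y/\delta$, so $Y\ge\frac\delta2(P+Y)$. Therefore

$$\langle\varphi,\mu\rangle\le P+Y-\lambda_{L-1}Y\le(1-\lambda_L)(P+Y),$$

which proves (14). □

**Example 4.1** Fix $L\ge1$, omit the superscript $L$, and set

$$M=K^L,\quad\lambda=\lambda_L,\quad\Lambda=4K2^L,\quad\eta=\frac{\delta\lambda}{8\Lambda},\quad\zeta=\frac{\delta\eta}{8\sqrt M}. \tag{15}$$

Write the points of $\mathbb R^{M+1}$ as $y=(h,u_1,\dots,u_M)$. With $u_0=1$, define $\mu(u)_t=u_t-u_{t+1}$ for $0\le t<M$, and put $p_i(u)=\eta\,g_i(\mu(u))$. Consider the polyhedra

$$C_0=\{h=0,\ 1\ge u_1\ge\dots\ge u_M\ge0\},\qquad C_i=\{h\ge p_i(u)\},\quad1\le i<N. \tag{16}$$

Let $Z=\{0\}\times[-\zeta,\zeta]^M$. The example is problem (1), with the constraints numbered from $0$, for

$$A_j=I,\qquad Q_j=C_j+Z,\qquad j=0,\dots,N-1.$$

All these sets contain $(0,1,\dots,1)$, whose norm is $\sqrt M$.

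Let $X_k=\{y:u_t=0\text{ for }t>k\}$. Let $k(y)$ be the largest $t\ge1$ with $|u_t|>\zeta$, or $0$ if there is none.

**Lemma 4.3** Example 4.1 has a Borel $w$-selection $j$ such that, whenever $k=k(y)\le M-2$,

(1) $\Phi(y)\ge\eta/3$;

(2) $y-P_{Q_{j(y)}}y\in X_{k+1}$, and both this vector and $j(y)$ are determined by $k$ and $h,u_1,\dots,u_{k+1}$.

**Proof** If $k(y)>M-2$, select the first remotest set. Suppose that $k=k(y)\le M-2$. Let $y^\circ=(h,u^\circ)$ be the orthogonal projection of $y$ onto $X_k$, so that $y-y^\circ\in Z$. Put $d_l=\operatorname{dist}(y^\circ,C_l)$.

The point $\bar y=(0,\bar u)=P_{C_0}y^\circ$ lies in $X_k$, because replacing its later coordinates by zero keeps it in $C_0$ and does not increase its distance from $y^\circ$. Thus $\bar\mu=\mu(\bar u)$ is a probability vector supported in $\{0,\dots,k\}$. Let $i$ be the least index given by Lemma 4.2 for $\bar\mu$ and $s=k+1$, and put $\gamma=\eta G(\bar\mu)\ge\eta$. Define

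$$j=j(y)=\begin{cases}i,&d_0<\min\{\gamma/\delta,\ d_i\},\\0,&\text{otherwise.}\end{cases} \tag{17}$$

This rule is Borel and depends only on $k$ and $y^\circ$.

We first verify the selection inequality and statement (1). By Lemma 4.1(3) and summation by parts, each function $u\mapsto\langle\varphi,\mu(u)\rangle$ is $\Lambda$-Lipschitz. Hence each $p_l$ is $\omega$-Lipschitz, where $\omega=\eta\Lambda\le\delta^2/64$. For $l\ge1$ and any point $(h',u')$, it follows that

$$\frac{(p_l(u')-h')_+}{1+\omega}\le\operatorname{dist}((h',u'),C_l)\le(p_l(u')-h')_+. \tag{18}$$

Lemma 4.1(1) gives $\gamma\le p_l(\bar u)\le(1+\beta)\gamma$. Applying (18) at $\bar y$ and using the triangle inequality, we obtain

$$d_l\le d_0+2\gamma,\qquad d_0+d_i\ge\gamma/(1+\omega). \tag{19}$$

We claim that

$$d_j\ge\tfrac25\gamma,\qquad\max_ld_l\le(1+11\delta)d_j. \tag{20}$$

If $d_0\ge\gamma/\delta$, then $j=0$ and (20) follows from (19). Otherwise $d_j=\max\{d_0,d_i\}\ge\frac25\gamma$. Moreover, for $l\ge1$,

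$$p_l(u^\circ)-p_i(u^\circ)\le\beta\gamma+2\omega d_0\le(4+\tfrac1{32})\delta\gamma.$$

Then (18) gives $d_l\le(1+\omega)d_i+(4+\frac1{32})\delta\gamma\le(1+11\delta)d_j$. This proves (20).

Every point of $Z$ has norm at most $\delta\eta/8$, and $y-y^\circ\in Z$. Therefore $d_l-\delta\eta/4\le r_l(y)\le d_l$ for all $l$. By (20),

$$r_j(y)\ge(1-\delta)d_j\ge\eta/3,\qquad r_j(y)\ge\frac{1-\delta}{1+11\delta}\Phi(y)\ge w\Phi(y).$$

Next we prove statement (2). We define a polyhedron $C'\supset C_j$ that involves only the coordinates $h,u_1,\dots,u_{k'}$. If $j=0$, put $k'=k$ and $C'=\{h=0,\ 1\ge u_1\ge\dots\ge u_k\ge0\}$. If $j=i$, put $k'=k+1$ and

$$C'=\{h\ge\eta\langle\varphi,\mu(u)\rangle\ \text{ for all }\varphi\in\mathcal F_i\text{ supported in }\{0,\dots,k\}\}.$$

Let $\hat y=P_{C'+Z}\,y$. Then $y-\hat y$ lies in $X_{k'}$ and is determined by $C'$ and $h,u_1,\dots,u_{k'}$. The later coordinates of $\hat y$ equal those of $y$, so they have modulus at most $\zeta$. We can therefore write $\hat y=c+z$ with $c\in C'\cap X_{k'}$ and $z\in Z$.

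It suffices to show that $c\in C_j$. Indeed, then $\hat y\in Q_j\subset C'+Z$, and so $\hat y=P_{Q_j}y$. For $j=0$ this is immediate.

Let $j=i$, and write $c=(\hat h,\hat u)$ and $\hat\mu=\mu(\hat u)$. We have $\|y-\hat y\|\le d_i$ and $d_0<\gamma/\delta$. By (19),

$$\|c-\bar y\|\le d_i+d_0+\delta\eta/4\le3\gamma/\delta.$$

By the choice of $\eta$ in (15),

$$|\langle\varphi,\hat\mu-\bar\mu\rangle|\le3\Lambda\gamma/\delta\le\tfrac\lambda2\,g_i(\bar\mu),\qquad\varphi\in\mathcal F_i. \tag{21}$$

Take any $\varphi\in\mathcal F_i$, and recall that $s=k+1$.

Suppose that $\varphi_s=0$. Since $\hat\mu$ is supported in $\{0,\dots,s\}$, we have $\langle\varphi,\hat\mu\rangle=\langle\varphi^{<s},\hat\mu\rangle$. This is at most $\hat h/\eta$, by Lemma 4.1(2) and $c\in C'$.

Suppose that $\varphi_s>0$. Since $g_i(\bar\mu)>0$, (14) shows that every vector attaining $g_i(\bar\mu)$ vanishes at $s$. Truncating one of them gives a maximizer $\varphi^*\in\mathcal F_i$ supported in $\{0,\dots,k\}$. By (14) and (21),

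$$\langle\varphi,\hat\mu\rangle\le(1-\tfrac\lambda2)g_i(\bar\mu)\le\langle\varphi^*,\hat\mu\rangle\le\hat h/\eta.$$

Thus $c\in C_i$, and the proof is complete. □

**Theorem 4.1** Let $H$ be infinite-dimensional, $0<w<1$ and $\delta=(1-w)/16$. Suppose that (D) holds for some $K\ge2$ and $D_1,\dots,D_{N-1}$, and put $\kappa=\log(4/\delta)/\log K$. For every $n\ge1$, every $R>0$ and every deterministic or randomized method with $n$ rounds, there exist $N$ polyhedra in $H$, with $A_j=I$ and $\operatorname{dist}(x_0,S)\le R$, and a Borel $w$-selection, such that the output $x$ satisfies

$$\Phi(x)\ge\frac{\delta^2R}{1536\,K^{3/2}}\,(n+2)^{-\frac12-\kappa} \tag{22}$$

with probability at least $1/2$.

**Proof** Let $L\ge1$ be the least integer with $M=K^L\ge n+2$. After translation and scaling, we may assume that $x_0=0$ and $R=\sqrt M$.

For orthonormal vectors $b_0,\dots,b_M\in H$, put $Ux=(\langle x,b_t\rangle)_{t=0}^M$. We use the polyhedra $U^{-1}(Q_j)$ from Example 4.1 and the selection $j(Ux)$ from Lemma 4.3. With $y=Ux$, a query at $x$ returns $j(y)$, the vector $\sum_t(y-P_{Q_{j(y)}}y)_t\,b_t$ and its norm.

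We choose the $b_t$ successively by means of an auxiliary run of the method. In round $l$ of this run, the answer is computed from $(\langle x,b_0\rangle,\dots,\langle x,b_l\rangle,0,\dots,0)$ in place of $Ux$, and only the terms $t\le l$ of the returned vector are kept. We count the output as a query of round $n+1$. The queries of rounds $1,\dots,l$ then depend only on the seed and on $b_0,\dots,b_{l-1}$.

Take any unit vector $b_0$. For $l=1,\dots,M$, choose a unit vector $b_l$ orthogonal to its predecessors such that, with probability at least $1-1/(2M)$,

$$|\langle x,b_l\rangle|\le\zeta\quad\text{for every auxiliary query }x\text{ in a round numbered at most }l. \tag{23}$$

This is possible because there are finitely many such queries for each seed, and an orthonormal sequence converges weakly to zero.

With probability at least $1/2$, (23) holds for all $l$. On this event every auxiliary query $x$ of round $l$ has $k(Ux)\le l-1$. By Lemma 4.3(2) and induction on the rounds, the true run coincides with the auxiliary run. Its output has $k(Ux)\le n\le M-2$, so $\Phi(x)\ge\eta/3$ by Lemma 4.3(1).

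For general $R$ this bound becomes

$$\frac{R\eta}{3\sqrt M}=\frac{\delta R\,(\delta/4)^L}{384\,K\sqrt M}.$$

Since $K^{L-1}\le n+2$, we have $M\le K(n+2)$ and $(\delta/4)^L\ge\frac\delta4(n+2)^{-\kappa}$. This gives (22). □

**Corollary 4.1** Let $0<w<1$, $\delta=(1-w)/16$ and $N\ge3/\delta$. Then (4) holds for all $n\ge1$, with $C_w=25\delta^{-2}\log(4/\delta)$.

**Proof** The upper bound is Theorem 3.1. For the lower bound, apply Theorem 4.1 to the sets of Lemma 2.4, for which $\kappa\le C_w/N$. □

Explicit codes give much smaller values of $N$ than Lemma 2.4.

**Example 4.2** Let $w=1/2$, so that $\delta=1/32$. Take as digits the $K=2^{18}$ polynomials of degree at most two over the field with $64$ elements. For each pair $(a,c)$ of field elements, take the set of polynomials whose value at $a$ is $c$. Two distinct polynomials agree at no more than $2=64\delta$ points, so the averaging argument of Lemma 2.4 gives (D). Here $N=4097$ and $\kappa=7/18$.

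Thus, for $4097$ polyhedra, exact selection gives residual $O(1/n)$ by Proposition 3.1. If the selected residual is only required to be at least half of the largest one, no method can guarantee $o(n^{-8/9})$.
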